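# Verifying Kernel Machines with Fewer Examples than Training Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

Core-set methods such as the ball vector machine train kernel classifiers from random examples, but their stopping rules do not establish that the result is near-optimal. We ask how many examples such a check requires. Consider a regularized risk $\lambda\|w\|^2+\mathbb E\,\ell(w;z)$ on a Hilbert space, where the loss is convex, nonnegative, 1-Lipschitz and at most 1 at the origin. Let the accuracy $\Delta$ satisfy $C_0\lambda\le\Delta\le 1/64$, with $C_0$ an absolute constant. In the worst case, training needs $\Omega(1/(\lambda\Delta))$ examples. We show that an untrusted trainer can be verified with $O(\lambda^{-2/3}\Delta^{-4/3}\log^{1/3}(1/\lambda))$ examples, for every data distribution. The trainer sends only its solution, and needs only polylogarithmically more examples than training does. For the hinge loss, no interactive protocol improves the verifier's bound by more than the logarithmic factor. The test is one pass of a clipped perceptron-like update. It also certifies a ball's radius as minimal to within $1+\epsilon$ from $\tilde O(\epsilon^{-2/3})$ draws of a balanced distribution on its boundary, which is below the worst-case size of a core-set. For testing a given SVM solution to constant accuracy without a prover, the number of kernel evaluations between examples is also optimal up to logarithms.

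## 1. Introduction

On large data sets, support vector machines (SVMs) are nearly always trained approximately. The core vector machine (Tsang et al., 2005) turns training into a minimum enclosing ball (MEB) problem and looks for violated constraints in small random samples. The ball vector machine (BVM) of Tsang et al. (2007) goes further and fixes the radius in advance, so that no optimizer is needed. Both aim at a solution close to the SVM optimum, at a cost that does not grow with the data.

However, fixing the radius also removes the evidence of optimality. With the radius used by the BVM, the ball centered at the origin already encloses every pattern, and it represents the zero classifier. Loosli and Canu (2007) had earlier traced anomalous behavior of the core vector machine to its stopping criterion. A random sample easily shows that a ball covers most of the data, or that a classifier has a certain loss. It is much harder to show that *nothing does appreciably better*.

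The general methods for this task use as much data as training. Duality gaps and related stopping rules (Dünner et al., 2016; Hough & Vavasis, 2025) are computed on the whole training set. Statistical lower bounds on the optimum (Mak et al., 1999; Lan et al., 2012) optimize over a fresh sample, and in the worst case their bias matches the error of learning from that sample.

Savings are known in more special settings. Goldwasser et al. (2021) introduced PAC verification, in which an untrusted prover convinces a verifier that a hypothesis is near-optimal. Mutreja and Shafer (2023) obtained savings for unions of intervals and for certain statistical query algorithms. Herman and Rothblum (2022) verified label-invariant properties of discrete distributions. Kong and Valiant (2018) estimated the optimal risk of linear and logistic models from few examples under distributional assumptions, and left more general losses open. To our knowledge, no saving was known for verifying an SVM with an arbitrary kernel and distribution.

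We determine the cost of this verification up to a factor $\log^{1/3}(1/\lambda)$. The loss is assumed convex, nonnegative, 1-Lipschitz and at most 1 at the origin, and $C_0\lambda\le\Delta\le1/64$. The lower bounds in the table hold for the hinge loss.

| Examples needed by | Upper bound (Theorem 3) | Lower bound |
|---|---|---|
| the verifier | $O(\lambda^{-2/3}\Delta^{-4/3}\log^{1/3}\frac1\lambda)$, with one message | $\Omega(\lambda^{-2/3}\Delta^{-4/3})$, with any interaction (Theorem 4) |
| both parties together | $O(\lambda^{-1}\Delta^{-1}\log^3\frac1\lambda)$ | $\Omega(\lambda^{-1}\Delta^{-1})$, as for training (Proposition 2) |

An SVM with $N$ training patterns and parameter $C$ has $\lambda=1/(CN)$. At fixed $C$ and accuracy, it can therefore be verified on $\tilde O(N^{2/3})$ of its patterns.

The main step is Theorem 2, which applies to any nonnegative convex loss and any candidate with bounded subgradients. It gives a test that accepts if the gradient of the risk is small and rejects if the risk is far from optimal. The test uses too few examples to estimate either quantity in general. Its gradient threshold is within a constant of the usual full-data stopping rule, which is why an honest trainer can meet it.

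The exponent $2/3$ is familiar from testing whether two discrete distributions are equal (Batu et al., 2000; Chan et al., 2014). That problem corresponds to orthogonal features, the candidate zero and an exactly vanishing gradient. Our update suppresses directions of large variance, as do flattening (Diakonikolas & Kane, 2016) and spectrally regularized two-sample tests (Hagrass et al., 2024). The new difficulty is that a better solution may have heavy-tailed outputs, on which we have only a first-moment bound.

Section 2 fixes the setting. Section 3 develops the test and its applications, and Section 4 proves the lower bounds. Section 5 lists what remains open.

## 2. Enclosing Balls and Regularized Risk

All vectors lie in a real separable Hilbert space, and all functions of an example are assumed measurable. The MEB of a set $\mathcal S$ is written $B(c^*,R^*)$. In the reduction of Tsang et al. (2005), every pattern is mapped to a point of the same squared norm $\tilde\kappa$, and the classifier is read from the center. The BVM seeks an enclosing ball of radius $\sqrt{\tilde\kappa}$. Since $c=0$ is such a center, enclosure alone cannot distinguish a good classifier from a trivial one.

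We therefore work with the learning objective itself,

$$F(w)=\lambda\|w\|^2+\mathbb E\,\ell(w;z),\qquad F^*=\min_w F(w)=F(w^*).\tag{1}$$

Here $\lambda>0$, and each $\ell(\cdot;z)$ is convex, continuous and nonnegative, with finite expectation. Examples $z$ are drawn independently from an unknown distribution, which may be uniform on a training set. For a kernel with feature map $\varphi$, the hinge loss is $\ell(w;z)=(1-\langle w,z\rangle)_+$ with $z=y\varphi(x)$. We call $w$ *$\Delta$-optimal* if $F(w)\le F^*+\Delta$.

Following Goldwasser et al. (2021), a *verification protocol* is an exchange between a prover and a verifier who draws private examples. The verifier finally outputs a vector or rejects. Two conditions must hold for every distribution:

- With the honest prover, a $\Delta$-optimal vector is output with probability at least $2/3$.
- With any prover, a vector that is not $\Delta$-optimal is output with probability at most $1/3$.

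## 3. The Drift Test

All our applications reduce to one question about a random vector $\xi$ with $\|\xi\|\le1$ and mean $g$.

**Definition 1.** *(**Discounted mean**) For $\alpha\in(0,1]$, let*

$$\Gamma_\alpha=\sup_{\|u\|\le1}\big(\langle u,g\rangle-\alpha\,\mathbb E|\langle u,\xi\rangle|\big).$$

Clearly $0\le\Gamma_\alpha\le\|g\|$. Distinguishing $\|g\|\le\gamma/4$ from $\|g\|\ge\gamma$ takes $\Omega(\gamma^{-2})$ draws, even for a coin. Section 3.1 shows that distinguishing $\|g\|\le\gamma/4$ from $\Gamma_\alpha\ge\gamma$ is much cheaper. Sections 3.2 and 3.3 apply this to balls and to the risk (1), and Section 3.4 builds the protocol.

### 3.1. Testing the Discounted Mean

Let $\mathrm{clip}_b$ be the projection onto $[-b,b]$. Algorithm 1 runs a clipped least-mean-squares update with the constant target 1. Its statistic is the sum of the predictions made on fresh draws, as in testing by betting (Shekhar & Ramdas, 2024).

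**Algorithm 1** Drift test with parameters $n,\alpha,\gamma$.

1. Set $b=\alpha/3$, $\eta=\alpha^2/(144\ln(200n))$, $S=\eta n^2\gamma^2/5$ and $v_0=0$.
2. For $t=1,\dots,n$, draw $\xi_t$ and set
$$p_t=\langle v_{t-1},\xi_t\rangle,\qquad v_t=v_{t-1}+\eta\,(1-\mathrm{clip}_b(p_t))\,\xi_t .$$
3. Reject if $\|\frac1n\sum_t\xi_t\|>\gamma/4+10/\sqrt n$.
4. Reject if $n\gamma^2\le1000$ and $\sum_{s\le t}p_s\ge S/2$ for some $t\le n$. Otherwise accept.

Each $v_t$ is a combination of $\xi_1,\dots,\xi_t$. Hence the algorithm needs only the $O(n^2)$ inner products between the draws, and no numerical solver.

**Theorem 1.** *There is an absolute constant $K$ with the following property. Let $\alpha,\gamma\in(0,1]$ and $\eta n^3\gamma^4\ge K$. Then Algorithm 1 accepts with probability at least $0.9$ if $\|g\|\le\gamma/4$, and rejects with probability at least $0.9$ if $\Gamma_\alpha\ge\gamma$. In particular, it suffices to take*

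$$n=O\Big(\gamma^{-4/3}\alpha^{-2/3}\log^{1/3}\tfrac{2}{\alpha\gamma}\Big).$$

The proof writes $v_t$ as noise plus drift. The noise follows a linear recursion and is small in each fixed direction. The drift contains all the nonlinearity and satisfies a deterministic energy inequality.

#### 3.1.1. The Noise

Let $x_0=0$ and

$$q_t=\langle x_{t-1},\xi_t\rangle,\qquad x_t=x_{t-1}-\eta q_t\xi_t+\eta(\xi_t-g).$$

The next lemma applies the usual least-mean-squares energy bound (Hassibi et al., 1996) backwards in time.

**Lemma 1.** *For each fixed $e$ with $\|e\|\le1$, each $t$ and each $\delta\in(0,1]$,*

$$\mathbb E\langle x_t,e\rangle^2\le\eta,\qquad \Pr(|\langle x_t,e\rangle|>\delta)\le2\exp(-\delta^2/(4\eta)).$$

*Proof.* Put $e_t=e$. For $s=t,\dots,1$, put $Y_s=\langle\xi_s,e_s\rangle$ and $e_{s-1}=e_s-\eta Y_s\xi_s$. Then $\|e_{s-1}\|^2\le\|e_s\|^2-\eta Y_s^2$, so

$$|Y_s|\le1,\qquad \eta\sum_sY_s^2\le1.\tag{2}$$

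The vector $e_s$ depends only on $\xi_{s+1},\dots,\xi_t$. Given these, $Y_s$ has mean $\bar Y_s=\langle g,e_s\rangle$. Since $\langle x_s,e_s\rangle=\langle x_{s-1},e_{s-1}\rangle+\eta(Y_s-\bar Y_s)$, we have

$$\langle x_t,e\rangle=\eta\sum_s(Y_s-\bar Y_s).$$

This is a martingale sum in reversed time. Its second moment is at most $\eta^2\,\mathbb E\sum_sY_s^2\le\eta$.

For $|y|\le1/2$ we have $\exp(y-y^2)\le1+y$. Thus, for $|\theta|\le1/2$, the conditional mean of $\exp(\theta(Y_s-\bar Y_s)-\theta^2Y_s^2)$ is at most 1. Together with (2), this gives $\mathbb E\exp(\theta\langle x_t,e\rangle/\eta)\le\exp(\theta^2/\eta)$. Apply Markov's inequality with $\theta=\pm\delta/2$. □

#### 3.1.2. The Drift

Let $\tilde q_t=\mathrm{clip}_{b/2}(q_t)$, $d_0=0$ and

$$a_t=\langle d_{t-1},\xi_t\rangle,\qquad h_t=\mathrm{clip}_b(\tilde q_t+a_t)-\tilde q_t,\qquad d_t=d_{t-1}-\eta h_t\xi_t+\eta g .$$

Let $\mathcal E$ be the event that $|q_t|\le b/2$ for all $t\le n$. On $\mathcal E$, induction gives

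$$v_t=x_t+d_t,\qquad p_t=q_t+a_t.\tag{3}$$

Since $\xi_t$ is independent of $x_{t-1}$, Lemma 1 with $\delta=\alpha/6$ and a union bound give $\Pr(\mathcal E)\ge0.99$.

Define $D_t=\sum_{s\le t}\langle d_{s-1},g\rangle$. This is the quantity that the statistic tracks.

**Lemma 2.** *For every sequence of draws, every $t\le n$ and every $u$,*

$$\|d_t\|\le\eta t\|g\|,\tag{4}$$

$$\|d_t\|^2+\eta\sum_{s\le t}h_sa_s\le2\eta D_t+2\eta^2t\|g\|^2,\tag{5}$$

$$\langle d_n,u\rangle\ge\eta n\langle g,u\rangle-\frac{\alpha\eta}{2}\sum_{s\le n}|\langle u,\xi_s\rangle|.\tag{6}$$

*Proof.* Because $|\tilde q_t|\le b/2$, the number $h_t$ has the sign of $a_t$, and

$$\min(|a_t|,b/2)\le|h_t|\le\min(|a_t|,3b/2).\tag{7}$$

In particular $h_t^2\le h_ta_t$. Hence $\|d_{t-1}-\eta h_t\xi_t\|\le\|d_{t-1}\|$, which gives (4). Next,

$$\|d_t\|^2\le\|d_{t-1}\|^2+2\eta\langle d_{t-1},g\rangle-2\eta h_ta_t+2\eta^2\|g\|^2+2\eta^2h_t^2.$$

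The last term is at most $\eta h_ta_t$, and summing gives (5). Finally, (6) follows from $|h_t|\le3b/2=\alpha/2$. □

#### 3.1.3. Correctness

*Proof of Theorem 1.* With probability at least $0.99$, the sample mean is within $10/\sqrt n$ of $g$. Step 3 then does not reject if $\|g\|\le\gamma/4$, and rejects if $\|g\|>\gamma/4+20/\sqrt n$. If $n\gamma^2>1000$, this last threshold is below $\gamma$, and the theorem follows from $\Gamma_\alpha\le\|g\|$.

We may therefore assume that $n\gamma^2\le1000$ and $\|g\|\le\gamma/4+20/\sqrt n\le28/\sqrt n$. For large $K$, the definitions of $S$ and $\eta$ give

$$S\ge K/5000,\qquad \sqrt{\eta n}\le5S/\sqrt K,\qquad \eta n\|g\|^2\le2\le S.\tag{8}$$

By (5), it follows that

$$D_t\le S\quad\Longrightarrow\quad\|d_t\|^2+\eta\sum_{s\le t}h_sa_s\le4\eta S.\tag{9}$$

Let $T$ be the first $t\le n$ with $D_t>S$, and let $T=n$ if there is none. This is a stopping time. We show that the statistic stays close to $D_t$ until time $T$.

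*The noise term.* Write $q_s=\langle x_{s-1},\xi_s-g\rangle+\langle x_{s-1},g\rangle$. By Lemma 1, the first terms are martingale differences with total variance at most $\eta n\,\mathbb E\|\xi-g\|^2\le\eta n$. By the same lemma, $\sum_s|\langle x_{s-1},g\rangle|$ has second moment at most $\eta n^2\|g\|^2\le28^2\eta n$. The inequalities of Kolmogorov and Markov give, with probability at least $0.98$,

$$\max_{t\le n}\Big|\sum_{s\le t}q_s\Big|\le290\sqrt{\eta n}.\tag{10}$$

*The drift term.* For $t\le T$ we have $D_{t-1}\le S$. So (9) gives $|a_t|\le2\sqrt{\eta S}\le(b/2)\sqrt S$, and (7) then gives $a_t^2\le\sqrt S\,h_ta_t$. Using (9) at time $T-1$, together with $a_T^2\le S$, we obtain

$$\sum_{t\le T}a_t^2\le4S^{3/2}+S\le5S^{3/2}.$$

The conditional mean of $a_t$ given the past is $\langle d_{t-1},g\rangle$. By Kolmogorov's inequality for the stopped martingale, with probability at least $0.99$,

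$$\max_{t\le T}\Big|\sum_{s\le t}a_s-D_t\Big|\le23S^{3/4}.\tag{11}$$

Combine (3), (8), (10) and (11). For large $K$, with probability at least $0.96$,

$$\Big|\sum_{s\le t}p_s-D_t\Big|\le S/4\qquad\text{for all }t\le T.\tag{12}$$

*Acceptance.* Suppose $\|g\|\le\gamma/4$. By (4), $D_t\le\eta n^2\|g\|^2/2\le5S/32$ for all $t$. Hence $T=n$, and (12) keeps the statistic below $S/2$.

*Rejection.* Suppose $\Gamma_\alpha\ge\gamma$. Fix $u$ with $\|u\|\le1$ and $\langle u,g\rangle-\alpha\mathbb E|\langle u,\xi\rangle|\ge0.99\gamma$. The sum $Z=\sum_s|\langle u,\xi_s\rangle|$ has independent terms in $[0,1]$, so $\mathbb E\exp(Z)\le\exp(2\mathbb EZ)$. Thus $Z\le2\mathbb EZ+5$ with probability at least $0.99$. On this event, (6) gives

$$\|d_n\|\ge\eta(0.99n\gamma-3)\ge0.9\,\eta n\gamma,$$

since $n\gamma=\sqrt{5S/\eta}$ is large. Then $\|d_n\|^2\ge4.05\,\eta S$, and (9) forces $D_n>S$. So $D_T>S$, and by (12) the statistic exceeds $3S/4$ at time $T$.

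In either case the failure probability is at most $0.05$. □

### 3.2. Certifying That a Radius Is Nearly Minimal

The Lagrange multipliers of the MEB define a distribution on its boundary points whose mean is the center. A few draws from any such distribution certify the radius, even if it is only approximately balanced.

**Proposition 1.** *Let $r>0$ and $\epsilon\in(0,1]$. Let $z$ be drawn from a distribution on points of $\mathcal S$ at distance at least $r$ from $c$, and put $\xi=(z-c)/\|z-c\|$. There is a test using $O(\epsilon^{-2/3}\log^{1/3}(2/\epsilon))$ draws that, with probability at least $0.9$, accepts if $\|\mathbb E\xi\|\le\sqrt\epsilon/8$ and rejects if $r\ge(1+\epsilon)R^*$.*

*Proof.* Use Theorem 1 with $\alpha=1/3$ and $\gamma=\sqrt\epsilon/2$. Suppose $r\ge(1+\epsilon)R^*$. Then $\delta=\|c^*-c\|$ is positive. Put $u=(c^*-c)/\delta$ and $\rho=\|z-c\|$. By the law of cosines,

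$$\langle u,\xi\rangle\ge\frac{\rho^2-(R^*)^2+\delta^2}{2\rho\delta}\ge\sqrt{1-(R^*/\rho)^2}\ge\sqrt{3\epsilon/4}.$$

Hence $\Gamma_{1/3}\ge\frac23\sqrt{3\epsilon/4}\ge\gamma$. □

By contrast, a subset whose own MEB has radius at least $R^*/(1+\epsilon)$ may need $\Omega(1/\epsilon)$ points, as the regular simplex shows (see Bădoiu & Clarkson, 2008).

### 3.3. Linking the Test with the SVM

Let $\bar w$ be a candidate for (1), with subgradients $s(z)\in\partial\ell(\bar w;z)$. Suppose that $\|s(z)+2\lambda\bar w\|\le G$ for all $z$, where $G$ is known. Set

$$\xi=-\frac{s(z)+2\lambda\bar w}{G},\qquad \mathrm{Gap}(\bar w)=\frac{\|\mathbb Es(z)+2\lambda\bar w\|^2}{4\lambda}=\frac{G^2\|g\|^2}{4\lambda}.$$

Strong convexity gives $F(\bar w)-F^*\le\mathrm{Gap}(\bar w)$, which is the usual full-data stopping rule. Nonnegativity of the loss lets us replace $\|g\|$ by $\Gamma_\alpha$, at the price of a small relative error.

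**Lemma 3.** *For $\alpha\in(0,1)$,*

$$F(\bar w)\le\frac{1+\alpha}{1-\alpha}F^*+\frac{G^2\Gamma_\alpha^2}{4\lambda(1-\alpha)^2}.$$

*Proof.* Let $v=w^*-\bar w$, $X=G\langle\xi,v\rangle$ and $f(w;z)=\lambda\|w\|^2+\ell(w;z)$. By strong convexity,

$$f(w^*;z)\ge f(\bar w;z)-X+\lambda\|v\|^2.\tag{13}$$

As $f\ge0$, this gives $X\ge-f(w^*;z)$, and so $\mathbb E|X|\le\mathbb EX+2F^*$. Definition 1 gives $\mathbb EX-\alpha\mathbb E|X|\le G\Gamma_\alpha\|v\|$. Therefore $(1-\alpha)\mathbb EX\le G\Gamma_\alpha\|v\|+2\alpha F^*$. Taking expectations in (13),

$$F(\bar w)-F^*\le\frac{2\alpha F^*+G\Gamma_\alpha\|v\|}{1-\alpha}-\lambda\|v\|^2 .$$

Maximize the right side over $\|v\|$. □

**Theorem 2.** *Let the loss be convex and nonnegative, and let $\bar w$ and $G$ be as above. Let $\beta\in(0,1]$ and $0<\lambda\Delta\le G^2/2$. There is a test using*

$$n=O\bigg(\Big(\frac{G^2}{\beta\lambda\Delta}\Big)^{2/3}\log^{1/3}\frac{G^2}{\beta\lambda\Delta}\bigg)$$

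*fresh examples that, with probability at least $0.9$, accepts if $\mathrm{Gap}(\bar w)\le\Delta/36$ and rejects if $F(\bar w)>(1+\beta)F^*+\Delta$.*

*Proof.* Use Theorem 1 with $\alpha=\beta/3$ and $\gamma=4\sqrt{\lambda\Delta}/(3G)$. The first condition is exactly $\|g\|\le\gamma/4$. Lemma 3 gives $F(\bar w)\le(1+\beta)F^*+\Delta\,\Gamma_\alpha^2/\gamma^2$, so the second condition implies $\Gamma_\alpha\ge\gamma$. □

The bound $G$ is needed only at the candidate. Theorem 2 thus covers the squared hinge loss of the BVM when the kernel and the candidate's outputs are bounded. For a kernel machine, the test uses $O(n^2)$ kernel evaluations once $\|\bar w\|$ and the candidate's outputs on the sample are known. The cost of obtaining those values is additional.

Acceptance cannot be extended to all nearly optimal candidates. To see this, take distributions $P,Q$ on $d$ symbols and orthonormal vectors $e_i$. Let $z=e_i$ with probability $P(i)/2$ and $z=-e_i$ with probability $Q(i)/2$. For the hinge loss, $F(0)-F^*$ is within $\lambda d$ of the total variation distance between $P$ and $Q$. Estimating that distance to small constant accuracy takes $\Omega(d/\log d)$ examples (Valiant & Valiant, 2011), and $d$ can be of order $1/\lambda$.

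### 3.4. Verification with One Message

It remains to show that an honest trainer can pass the test, even when the loss is not differentiable.

**Theorem 3.** *Let each $\ell(\cdot;z)$ be convex, nonnegative and 1-Lipschitz, with $\ell(0;z)\le1$. Let $0<\lambda\le\Delta\le1$. There is a verification protocol in which the prover sends a single vector, and in which the verifier and the honest prover use*

$$O\big(\lambda^{-2/3}\Delta^{-4/3}\log^{1/3}(2/\lambda)\big)\qquad\text{and}\qquad O\big(\lambda^{-1}\Delta^{-1}\log^3(2/\lambda)\big)$$

*examples, respectively.*

*Proof.* Replace the loss by its Moreau envelope

$$\tilde\ell(w;z)=\min_v\big(\ell(v;z)+\|w-v\|^2/\Delta\big).$$

This function is convex, nonnegative and 1-Lipschitz. Its gradient is $(2/\Delta)$-Lipschitz, and $\ell-\Delta/4\le\tilde\ell\le\ell$. Let $\tilde F$ be the corresponding objective, so that $\tilde F^*\le F^*\le1$.

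*The verifier.* On receiving $\bar w$, reject if $\|\bar w\|>1/\lambda$. Otherwise apply Theorem 2 to $\tilde F$ with $G=3$, taking both $\beta$ and the additive error to be $\Delta/4$. Output $\bar w$ if the test accepts. If $\bar w$ is not $\Delta$-optimal, then

$$\tilde F(\bar w)>\tilde F^*+3\Delta/4\ge(1+\Delta/4)\tilde F^*+\Delta/4,$$

so it is rejected with probability at least $0.9$. Conversely, suppose that

$$\|\nabla\tilde F(\bar w)\|\le\sqrt{\lambda\Delta}/6.\tag{14}$$

Then $2\lambda\|\bar w\|\le7/6$, and the gap of $\bar w$ for $\tilde F$ is at most $\Delta/144$. So $\bar w$ is $\Delta$-optimal and is accepted with probability at least $0.9$.

*The prover.* We obtain (14) by recursive regularization, a method of Allen-Zhu (2018) and Foster et al. (2019), and include the short argument. Let $\sigma_j=2^{j+1}\lambda$, and let $J=O(\log(2/\lambda))$ be the least integer $j\ge0$ with $\sigma_j\ge2/\Delta$. Start from $\Phi_0=\tilde F$. For $j=0,\dots,J$, let $\hat w_j$ minimize the empirical version of $\Phi_j$ on $N_0$ fresh examples, and put

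$$\Phi_{j+1}(w)=\Phi_j(w)+\tfrac{\sigma_j}{2}\|w-\hat w_j\|^2.$$

The prover sends $\hat w_J$.

Both $\Phi_j$ and its empirical version are $\sigma_j$-strongly convex. Let $w_j$ minimize $\Phi_j$, and let $\delta_j=\|\hat w_j-w_j\|$. Given the earlier stages, the empirical gradient at $w_j$ has mean zero and second moment at most $1/N_0$. Hence $\mathbb E\,\sigma_j\delta_j\le N_0^{-1/2}$. Also,

$$\|w_{j+1}-w_j\|\le\|\nabla\Phi_{j+1}(w_j)\|/\sigma_{j+1}=\delta_j/2,$$

which gives $\|\hat w_J-\hat w_j\|\le\frac32\sum_{i=j}^J\delta_i$. The gradient of $\Phi_J$ is $2\sigma_J$-Lipschitz, and $\sum_{j\le i}\sigma_j\le2\sigma_i$. Therefore

$$\|\nabla\tilde F(\hat w_J)\|\le2\sigma_J\delta_J+\sum_{j<J}\sigma_j\|\hat w_J-\hat w_j\|\le5\sum_{i=0}^J\sigma_i\delta_i.$$

Take $N_0=\lceil300^2(J+1)^2/(\lambda\Delta)\rceil$. Markov's inequality then gives (14) with probability at least $0.9$. □

With $\lambda=\Delta/B^2$ and $B\ge1$, a $\Delta$-optimal vector has expected loss within $2\Delta$ of the best vector of norm at most $B$. In these terms, the verifier uses $\tilde O(B^{4/3}/\Delta^2)$ examples and the prover uses $\tilde O(B^2/\Delta^2)$.

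## 4. Lower Bounds

Throughout this section the loss is the hinge loss and $\|z\|=1$. The labels can be taken independent of $z=y\varphi(x)$, so they carry no further information.

### 4.1. Examples Needed for Training

The following bound is standard. We include it to make the comparison within a single class of problems.

**Proposition 2.** *For $\lambda\le\Delta\le1/64$, finding a $\Delta$-optimal vector with probability $2/3$ for every distribution requires $\Omega(1/(\lambda\Delta))$ examples.*

*Proof.* Let $\theta=32\Delta$, $d=\lfloor\theta/(2\lambda)\rfloor$ and $\sigma\in\{\pm1\}^d$. Draw $i\in[d]$ uniformly, and let $z=\pm e_i$ with a sign of mean $\sigma_i\theta$. The objective separates over coordinates. Coordinate $i$ contributes at least $1/d$ if $\sigma_iw_i\le0$, and at most $(1-\theta/2)/d$ if $w_i=\sigma_i$. So a $\Delta$-optimal vector has at most $d/16$ wrong signs, and the learner's expected fraction of wrong signs is at most $3/8$.

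By Assouad's lemma, two sign vectors differing in one place must give sample laws at total variation distance at least $1/4$. With $n$ examples, their relative entropy is at most $4n\theta^2/d$. Pinsker's inequality gives $n\ge d/(32\theta^2)$. □

An honest prover and a verifier together form a learner. If both know the distribution only through examples, the bound applies to their total.

### 4.2. Examples Needed for Verification

Let $k\ge2$ and $m=k^2$, and index the coordinates of $\mathbb R^m$ by the cells of a $k\times k$ grid. The unit vectors

$$z_i=(e_i-\mathbf 1/m)/\sqrt{1-1/m}$$

form a regular simplex centered at the origin. Let $P_0$ be the uniform distribution on them, with objective $F_0$. Jensen's inequality gives

$$F_0(w)\ge1+\lambda\|w\|^2,\qquad F_0^*=F_0(0)=1.\tag{15}$$

Let $I$ contain one cell from each row, and let $\theta\in(0,1]$. Define $P_I$, with objective $F_I$, by the density

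$$L_I(i)=\frac{1-\theta\,\mathbf 1_I(i)}{1-\theta/k}$$

relative to $P_0$. The vector $w_I=\sqrt{1-1/m}\,(\mathbf 1-k\mathbf 1_I)$ satisfies $\|w_I\|^2\le k^3$. Its inner product with $z_i$ is $1$ for $i\notin I$ and $1-k$ for $i\in I$. Consequently,

$$F_I^*\le\lambda k^3+\frac{1-\theta}{1-\theta/k}\le\lambda k^3+1-\theta/2.\tag{16}$$

Thus thinning a $1/k$ fraction of the vertices lowers the optimal loss by order $\theta$. The usual second-moment method (e.g., Paninski, 2008) shows that the change is hard to see.

**Lemma 4.** *If $n\le m/(100\theta^2)$, the total variation distance between $P_0^n$ and the average of $P_I^n$ over all $I$ is at most $0.11$.*

*Proof.* For independent uniform $I$ and $I'$, the overlap $X=|I\cap I'|$ is binomial with parameters $k$ and $1/k$. We have

$$\mathbb E_{P_0}[L_IL_{I'}]=1+\frac{\theta^2(X-1)}{m(1-\theta/k)^2}\le\exp(4\theta^2X/m).$$

The chi-square divergence of the average from $P_0^n$ therefore satisfies

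$$1+\chi^2\le\mathbb E\exp(X/25)\le\exp(e^{1/25}-1)<1.042.$$

The total variation distance is at most $\frac12\sqrt{\chi^2}$. □

**Theorem 4.** *There is an absolute constant $C_0$ such that, for $C_0\lambda\le\Delta\le1/8$, every verification protocol for the hinge loss needs $\Omega(\lambda^{-2/3}\Delta^{-4/3})$ verifier examples. This holds for any number of rounds, even if the honest prover knows the distribution.*

*Proof.* Take $\theta=8\Delta$ and $k=\lfloor(2\Delta/\lambda)^{1/3}\rfloor$. By (16), $F_I^*\le1-2\Delta$. We turn a verifier using $n$ examples into a test of $P_0$ against the $P_I$.

Run the verifier on examples from the unknown distribution, against a simulated honest prover for $P_0$. Answer "$P_0$" exactly when all of the following hold:

- the verifier outputs a vector $\hat w$;
- $F_0(\hat w)\le1+\Delta$;
- the empirical objective of $\hat w$ on $n'=\lceil640k^{3/2}/\Delta^2\rceil$ further examples exceeds $1-\Delta/2$.

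By (15), the second condition implies $\|\hat w\|^2\le\Delta/\lambda\le(k+1)^3$. The loss of $\hat w$ is then at most $4k^{3/2}$. If $\hat w$ is also $\Delta$-optimal for the true distribution, its mean loss is at most 2, so the variance of its loss is at most $8k^{3/2}$. By Chebyshev's inequality, the empirical objective then differs from the true one by less than $\Delta/2$, except with probability $0.05$.

Under $P_0$ every objective value is at least 1, so the test answers "$P_0$" with probability at least $2/3-0.05$. Under $P_I$ a $\Delta$-optimal vector has objective at most $1-\Delta$, so the test answers "$P_0$" with probability at most $1/3+0.05$. The difference exceeds $0.11$, and Lemma 4 gives $n+n'>k^2/(6400\Delta^2)$. For large $C_0$, the term $n'$ is at most half of the right side. Hence $n=\Omega(k^2/\Delta^2)$, which is the claimed bound. □

### 4.3. Kernel Evaluations Needed for Testing

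Now suppose that a test has no prover and may draw any number of examples. It learns about them only through adaptively chosen inner products between pairs. Cesa-Bianchi et al. (2015) and Fernandez et al. (2019) used hidden clusters to prove such query bounds for training. Our instance also has hidden clusters, but the test only has to notice a small change in their number.

**Theorem 5.** *In this model, let $\lambda$ and $\epsilon$ be sufficiently small.*

1. *A test with the guarantees of Theorem 2 for the hinge loss, with $\bar w=0$ and $\beta=\Delta=1/8$, needs $\Omega(\lambda^{-2/3})$ examples and $\Omega(\lambda^{-4/3})$ kernel evaluations.*
2. *A test with the guarantees of Proposition 1 needs $\Omega(\epsilon^{-2/3})$ draws and $\Omega(\epsilon^{-4/3})$ kernel evaluations.*

Algorithm 1 attains all four bounds up to logarithmic factors.

The proof uses a lemma about colorings. Let $k\ge5$, $m=k^2$ and $m'=m-k$. A *system* is a finite graph with a list $A_v\subseteq[m']$ of forbidden colors at each vertex $v$, such that $\deg(v)+|A_v|\le m/20$. Choose a proper coloring that avoids the lists uniformly at random. Let $p(v,i)$ and $p'(v,i)$ be the probabilities that $v$ receives color $i$ when the palette is $[m]$ and $[m']$, respectively.

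**Lemma 5.** *In every system, $p(v,i)$ and $p'(v,i)$ are at most $2/m$. For $i\in[m']\setminus A_v$,*

$$|\ln p(v,i)-\ln p'(v,i)|\le4/k.$$

*Proof.* Given all the other colors, the color of $v$ is uniform on at least $m'-m/20\ge m/2$ values. This proves the first claim.

For the second, we induct on the number of vertices, using the recursion of Gamarnik and Katz (2012). Let $u_1,u_2,\dots$ be the neighbors of $v$. In the system with $v$ deleted, let $y_j$ be the probability that none of them has color $j$. Then

$$p(v,i)=\frac{y_i}{\sum_{j\in[m]\setminus A_v}y_j},\qquad y_j=\prod_l\big(1-p_{l,j}(u_l,j)\big)\quad(j\le m').$$

Here $p_{l,j}$ refers to the smaller system in which $v$ is deleted and $j$ is added to the lists of $u_1,\dots,u_{l-1}$. The same formulas hold with primes and the palette $[m']$.

By induction, $|p_{l,j}(u_l,j)-p'_{l,j}(u_l,j)|\le(2/m)(4/k)$. The logarithm of each factor thus changes by at most $16/(mk)$ between the two palettes. There are at most $m/20$ factors, so $|\ln y_j-\ln y_j'|\le1/k$ for $j\le m'$.

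The sum of $y_j$ over $j\in[m']\setminus A_v$ is the expected number of such colors available to $v$, so it is at least $m/2$. The other $k$ terms in the denominator are each at most 1, and change its logarithm by at most $2/k$. The total change is at most $1/k+1/k+2/k$. □

*Proof of Theorem 5.* Take $\theta=1$, so that $P_I$ is uniform on $m'$ vertices.

For part 1, let $k=\lfloor(4\lambda)^{-1/3}\rfloor$. The gap is zero under $P_0$, whereas $F_I(0)=1$ and $F_I^*\le1/4$ by (16).

For part 2, let $k=\lfloor(2\epsilon)^{-1/3}\rfloor$, $c=0$ and $r=1$, and let $\mathcal S$ be the support of the distribution. The mean of $\xi$ is zero under $P_0$. Under $P_I$, the vector $u=w_I/\|w_I\|$ satisfies $\langle u,z\rangle\ge\sqrt{2\epsilon}$ on $\mathcal S$. The center $\sqrt{2\epsilon}\,u$ then shows that $R^*\le\sqrt{1-2\epsilon}\le1/(1+\epsilon)$.

In both parts the test must distinguish $P_0$ from every $P_I$. By Lemma 4 this takes $\Omega(m)$ examples. It remains to show that $\delta m^2$ queries do not suffice, for a small constant $\delta$. We may fix the test's random bits and assume that it never repeats a query or compares an example with itself.

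Regard each example as having a uniform color, from $m$ or $m'$ possibilities. A query reveals only whether two colors are equal. We give the test extra information by *exposing* some examples, that is, by revealing the names of their colors. Names are assigned as $1,2,\dots$ in order of first exposure. An example is exposed when one of its queries is answered "equal". It is also *forced* to be exposed once it has appeared in $\lfloor m/20\rfloor$ queries. We halt if the number $s$ of names exceeds $m/4$.

At each stage, the "unequal" answers define a system on the unexposed examples, with lists in $[s]$. Given the history, and after relabeling the palette, their colors form a uniform coloring of that system.

We compare each step under the two palettes using an elementary bound. Suppose a step has a default outcome, and all other outcomes have total probability at most $\pi\le1/2$ under either law. If those outcomes have probability ratios $1+O(1/k)$, then the chi-square divergence, and hence the relative entropy, is $O(\pi/k^2)=O(\pi/m)$. There are three kinds of informative step.

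- *A query between an unexposed $v$ and an example named $i$.* The default is "unequal". The other outcome has probability $p(v,i)$. Lemma 5 gives the required ratio and $\pi\le2/m$.
- *A query between unexposed $u$ and $v$.* The default is again "unequal". The outcome "equal, with name $i\le s$" has probability $p(u,i)\,p^{(i)}(v,i)$. Here $p^{(i)}$ refers to the system with $u$ deleted and $i$ forbidden at its neighbors. By symmetry, "equal, with a new name" has probability $(m-s)\,p(u,s+1)\,p^{(s+1)}(v,s+1)$. Since $(m-s)/(m'-s)=1+O(1/k)$, Lemma 5 again gives the required ratios and $\pi\le2/m$.
- *A forced exposure of $v$.* The default is a new name. Each old name $i$ has probability $p(v,i)$, and $\pi\le2s/m\le1/2$.

Thus a query contributes $O(1/m^2)$ to the relative entropy, and a forced exposure contributes $O(1/m)$. With $\delta m^2$ queries there are $O(\delta m)$ forced exposures. By the chain rule, the halted transcripts have relative entropy $O(\delta)$.

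Under either law, the expected number of names is $O(\delta m)$, so halting has probability $O(\delta)$. By Pinsker's inequality, the two acceptance probabilities differ by $O(\sqrt\delta)$. For small $\delta$ this contradicts the required guarantees. □

## 5. Conclusion

An enclosing ball of fixed radius does not show that a kernel machine is near-optimal. For the convex, nonnegative, Lipschitz losses of Theorem 3, the missing evidence can be collected from fewer examples than worst-case training requires, by a factor of about $(\Delta/\lambda)^{1/3}$. One message from the trainer suffices. For the hinge loss, further interaction can save the verifier at most a factor $\log^{1/3}(1/\lambda)$.

We do not know whether this logarithmic factor is necessary. Our bound on kernel evaluations for SVMs is matched only at constant accuracy and without a prover. The guarantees concern the convex objective, and do not assert optimality in classification error. Finally, the constants are large and we have run no experiments, so the practical value of the test remains to be measured.
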